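# Limits of the Differential Equations Method in Multiobjective Sensitivity. The case of Variable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a convex multiobjective program has a selection of efficient values whose differential is almost everywhere an associated solution of the dual of Balbás and Jiménez Guerra. The weight may vary with the right side vector, and the dual is formed with the nearest point projection onto its kernel. Selections must be continuous, and locally absolutely continuous on almost every ray. We consider programs with finitely many constraints, bounded trade-offs and a costless feasible solution for the zero right side, on open convex sets bounded away from the origin. If the objective space is $\ell_r^m$, with $m\ge3$, $1<r<\infty$ and $r\ne2$, we construct a program with two constraints which has no such selection. If it is a Hilbert space, there is always one in $W^{1,2}_{\rm loc}$, and the exponent 2 cannot be improved.

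**Key words and phrases.** Convex program, dual program, Euler's formula, sensitivity, sweeping process.

## 1 Introduction

The optimum value of a scalar convex program is differentiable almost everywhere in the interior of its domain, and its differential solves the dual program up to sign. With several objectives a correction term appears (see [1] and [2]). Balbás and Jiménez Guerra [3] determined when it vanishes. For a fixed weight $T$ and a differentiable $T$-optimal value $F$, they proved under mild hypotheses that $-F'(b)$ is an associated dual solution for every $b$ exactly when the projection of $F$ onto $\operatorname{Ker}T$ is homogeneous of degree 1. Later work, such as [6] and [8], extends the sensitivity formula to set-valued derivatives, retaining the fixed weight and the correction term.

If the $T$-optimal value is unique, the decision maker can do nothing to meet this criterion. It is therefore natural to let $T$ depend on $b$. Euler's formula then becomes a differential equation along the rays of right side vectors, and one may hope to recover the scalar theorem by solving it, without any homogeneity assumption. We study how far this is possible.

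The dual requires a supplement of $\operatorname{Ker}T$. We use the one determined by the norm, which in a Hilbert space is the orthogonal supplement. This choice matters, as the last remark of Section 5 explains. The class of *regular* programs and the notion of *dual selection* are defined in Section 2.

The main result is Theorem 5.3. It concerns finite dimensional objective spaces of dimension at least three, with a strictly convex norm. If the relevant part of the unit sphere is smooth, positively curved and not contained in a quadric, then some regular program with two constraints has no dual selection. In Hilbert spaces, on the other hand, Theorem 3.2 gives dual selections away from the origin for all regular programs, locally of class $W^{1,2}$ and Hölder of exponent $1/2$. Theorem 5.1 shows that both exponents are optimal, already for two objectives and two constraints. Corollary 5.4 deduces a characterization of the weighted Euclidean norms among smooth lattice norms on $\mathbf R^m$, $m\ge3$.

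In a Hilbert space our equation is Moreau's sweeping process [10]. Directional differentiability of that process for polyhedral sets is studied in [4]. The closest predecessors of Theorem 5.3 that we know are the results of Ohta and Sturm [13] and Ohta [12], by which gradient flows of convex functions fail to be contractive in non-Euclidean normed spaces. Failure of contraction does not suffice here. We need to amplify perturbations without bound, keep the program jointly convex, and force every solution to undergo the amplification. We also use the classical characterization of quadrics in affine geometry [11], the familiar device of rotating a vector by many projections, and a lacunary series of Weierstrass type.

## 2 Preliminaries and notations

Let $Y$ be a Hilbert space, or a finite dimensional space with a strictly convex norm, ordered by a closed convex pointed cone $Y_+\neq\{0\}$. Let $\Omega$ be a convex subset of a Banach space, and let $f:\Omega\to Y$ and $g:\Omega\to\mathbf R^n$ be convex. For $b\in\mathbf R^n$ consider
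$$\operatorname{Min} f(x),\qquad x\in\Omega,\quad g(x)\le b. \tag{2.1}$$
Put $U(b)=\{f(x):x\in\Omega,\ g(x)\le b\}+Y_+$. The graph of $U$ is convex. Let $D$ be the interior of $\{b:U(b)\ne\emptyset\}$.

A *weight* is a functional $T\in Y^*$ which is positive on $Y_+\setminus\{0\}$. A value $y\in U(b)$ is *$T$-optimal* if it minimizes $T$ on $U(b)$. Let $e(T)$ be the vector of least norm with $Te(T)=1$, so that $\|e(T)\|=1/\|T\|$. We take $\mathbf Re(T)$ as the supplement of $\operatorname{Ker}T$. The corresponding projection
$$\pi_Ty=y-T(y)e(T)$$
is the nearest point projection onto $\operatorname{Ker}T$.

For a linear map $G:\mathbf R^n\to Y$ put
$$\varphi(T,TG)=\inf_{x\in\Omega}\{Tf(x)+TGg(x)\},\qquad \psi(T,G)=\varphi(T,TG)\,e(T)-Gb .$$
As in [2] and [3], $G$ is dual feasible if $TG\ge0$ and $\varphi(T,TG)>-\infty$. It is a *dual solution* if it maximizes $T\psi(T,\cdot)$ among such maps, and it is *associated* to the $T$-optimal value $y$ if moreover $\psi(T,G)=y$.

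**Definition 2.1.** The program is *regular* if the following conditions hold.

2.1.1. There is $x_0\in\Omega$ with $f(x_0)\le0$ and $g(x_0)\le0$.

2.1.2. There is a convex cone $\mathcal C$ containing $Y_+\setminus\{0\}$ in its interior such that, for every $b\in D$, the set $U(b)$ is closed, different from $Y$, and satisfies $U(b)+\mathcal C=U(b)$.

A set $B$ is *admissible* if it is a nonempty open convex subset of $D$ whose closure does not contain $0$.

Condition 2.1.2 bounds the trade-offs between objectives, in the manner of Henig [7]. It implies that the efficient values are exactly the points of $\partial U(b)$, and that every nonzero functional attaining its minimum on $U(b)$ is a weight. Since $U(b)$ has interior points, every efficient value is $T$-optimal for some $T$.

Fix $y_+\in Y_+\setminus\{0\}$. For a regular program the function
$$\Phi(y,b)=\min\{r:y+ry_+\in U(b)\}$$
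is finite and convex on $Y\times D$. It is Lipschitz in $y$, uniformly in $b$, because $y_+\in\operatorname{int}\mathcal C$. Hence it is bounded, and by convexity Lipschitz, on products of bounded subsets of $Y$ and compact subsets of $D$. Moreover $U(b)=\{\Phi(\cdot,b)\le0\}$ and $\partial U(b)=\{\Phi(\cdot,b)=0\}$. In particular, $\Phi(0,b)y_+$ is a locally Lipschitz selection of efficient values. It is the one given by the scalarization of [14].

**Definition 2.2.** A *dual selection* on $B$ is a continuous map $F:B\to Y$, with $F(b)\in\partial U(b)$, which satisfies the following conditions.

2.2.1. $F$ is locally absolutely continuous on almost every ray from the origin.

2.2.2. For almost every $b$, $F$ is Fréchet differentiable at $b$, and there is a weight $T$ for which $F(b)$ is $T$-optimal and $-F'(b)$ is a dual solution associated to it.

The letters $c$ and $C$ denote positive constants which may change from line to line.

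## 3 The basic differential equation

The first lemma is a pointwise form of Lemma 3.1 and Theorem 3.4 of [3].

**Lemma 3.1.** Let the program be regular, and let $F$ be a selection of efficient values which is differentiable at $b$. If $F(b)$ is $T$-optimal, then $-F'(b)$ is a dual solution. It is associated to $F(b)$ if and only if
$$F'(b)b-F(b)=\mu\,e(T)\quad\text{for some }\mu\ge0. \tag{3.1}$$

**Proof.** Put $G=-F'(b)$. Let $y\in U(b')$ and let $r>0$ be small. The point $b$ is a convex combination of $b'$ and $b-r(b'-b)$, so
$$(1+r)TF(b)\le rTy+TF(b-r(b'-b)).$$
Letting $r\to0$ gives
$$Ty+TGb'\ge TF(b)+TGb .$$
Taking $y=F(b)$ and $b'\ge b$ shows that $TG\ge0$. Taking $(y,b')=(f(x),g(x))$ shows that $\varphi(T,TG)\ge TF(b)+TGb$. Equality follows by evaluating at a feasible $x$ with $f(x)=F(b)$.

Thus $T\psi(T,G)=TF(b)$, and $G$ is a dual solution by weak duality. Furthermore
$$\psi(T,G)=F(b)+\pi_T\big(F'(b)b-F(b)\big).$$
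Finally, $T(F'(b)b-F(b))=-\varphi(T,TG)\ge0$ by 2.1.1. ∎

The left side of (3.1) at the point $tb$ equals $t^2\frac{d}{dt}\big(F(tb)/t\big)$. For 1-homogeneous programs $\varphi(T,TG)=0$, and (3.1) is Euler's formula, in agreement with Theorem 3.7 of [3].

Let $\ell$ be a nonzero linear functional on $\mathbf R^n$, and put
$$S=\{s\in D:\ell(s)=1\},\qquad B_\ell=\{b\in D:\ell(b)>1\}.$$
Every admissible set lies in some $B_\ell$. By 2.1.1, every $b\in B_\ell$ is of the form $ts$ with $t>1$ and $s\in S$.

**Theorem 3.2.** Let $Y$ be a Hilbert space, let the program be regular, and suppose that $B_\ell\neq\emptyset$. Let $F_0$ be a locally Lipschitz selection of efficient values on $S$. Then there is a unique dual selection on $B_\ell$ with boundary values $F_0$ on $S$. It is locally Hölder of exponent $1/2$ and belongs to $W^{1,2}_{\rm loc}$. In particular, a dual selection exists on every admissible set.

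**Proof.** Put $K(t,s)=U(ts)/t$. These sets decrease as $t$ increases, because $0\in U(0)$. For fixed $t$, the graph of $K(t,\cdot)$ is convex. Identify $S$ with an open subset of $\mathbf R^{n-1}$, and fix $t_1>1$ and a closed ball $S_1\subset S$ with $t_1S_1\subset D$.

*Construction.* The function $\Phi_1(y,t,s)=\Phi(ty,ts)/t$ is Lipschitz on bounded subsets of $Y\times[1,t_1]\times S_1$. Choose a multiple $y_*$ of $y_+$ with $\Phi_1(y_*,\cdot,\cdot)\le-1$, and choose $R>\max_{S_1}\|F_0-y_*\|$. Let $K_R(t,s)$ be the intersection of $K(t,s)$ with the closed ball of centre $y_*$ and radius $R$.

If $y\in K_R(t,s)$, then $\Phi_1(y,t',s)\le\eta:=C|t-t'|$, so $(y+\eta y_*)/(1+\eta)\in K_R(t',s)$. Hence $K_R(\cdot,s)$ is Lipschitz for the Hausdorff distance, uniformly in $s$.

Moreau's theorem [10] states that, for such a family of closed convex sets and any initial point in the first set, there is a curve in the moving set, with the same Lipschitz constant, whose velocity is almost everywhere an inward normal. We obtain $u(\cdot,s)$ with $u(1,s)=F_0(s)$ and, for almost every $t$,
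$$\langle\dot u(t,s),\,y-u(t,s)\rangle\ge0 \tag{3.2}$$
for all $y\in K_R(t,s)$. Taking $y=y_*$ shows that $\|u-y_*\|<R$. Hence (3.2) holds for all $y\in K(t,s)$.

The distance between two solutions of (3.2) with the same $s$ is nonincreasing. The solutions therefore fit together, and we can define $F(ts)=t\,u(t,s)$ on $B_\ell$.

The curve stays on $\partial K$. Otherwise there would be an interval $[t',t'']$ with $u(t')\in\partial K(t',s)$ and $u(t)\in\operatorname{int}K(t,s)$ for $t'<t\le t''$. Then $u$ would be constant on it, contradicting $K(t'',s)\subset K(t',s)$.

*Dependence on $s$.* Fix $t\le t_1$ and $s\in\operatorname{int}S_1$. For $s'\in S_1$ put
$$J_s(s')=\inf\int_1^t\langle\dot u(r,s),\,y(r)-u(r,s)\rangle\,dr,$$
where the infimum runs over continuous curves with $y(r)\in K(r,s')$. The function $J_s$ is convex, and $J_s(s)=0$ by (3.2). The choice $y=u(\cdot,s')$ gives $J_s\le C$. Therefore $J_s$ has a subgradient $M(s)$ at $s$, and $M$ is locally bounded in $\operatorname{int}S_1$, uniformly in $t$. We have
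$$M(s)\cdot(s'-s)\le\int_1^t\langle\dot u(r,s),\,u(r,s')-u(r,s)\rangle\,dr .$$
Add this inequality to the one with $s$ and $s'$ exchanged. If $L$ is a Lipschitz constant of $F_0$ on $S_1$ and $A(s)=2M(s)+L^2s$, the result is
$$\|u(t,s)-u(t,s')\|^2\le\big(A(s)-A(s')\big)\cdot(s-s'). \tag{3.3}$$

The Hölder estimate follows at once. Next take $s'-s$ of length $h$ along a coordinate direction, and integrate (3.3) along a segment in that direction. The right side telescopes and is $O(h^2)$. Since $u$ is uniformly Lipschitz in $t$, this proves that $F\in W^{1,2}_{\rm loc}$.

By (3.3), $A$ is monotone. A monotone map on an open subset of a Euclidean space is differentiable almost everywhere [9]. Thus, for every $t$, the map $u$ is pointwise Lipschitz at $(t,s)$ for almost every $s$. The set of such points is Borel, so it has full measure.

Stepanov's theorem states that a map is differentiable at almost every point where it is pointwise Lipschitz [5, 3.1.9]. Its proof applies to Hilbert space valued maps, since the theorems of Kirszbraun and Rademacher hold for them. Hence $F$ is differentiable almost everywhere.

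*Duality and uniqueness.* Let $F$ be differentiable at $ts$, and let $y\in K(t,s)$. Then $y\in K(r,s)$ for $r\le t$, so $\|u(r,s)-y\|$ is nonincreasing on $[1,t]$. Thus (3.2) holds at this particular $t$. If $\dot u\ne0$, then (3.1) holds with $T=\langle\dot u,\cdot\rangle$. If $\dot u=0$, it holds with any supporting weight. So $F$ is a dual selection.

Conversely, by Lemma 3.1 any dual selection solves (3.2) on almost every ray. Together with continuity, this gives uniqueness. For the last assertion take $F_0(s)=\Phi(0,s)y_+$. ∎

## 4 Programs which prescribe their dual selections

Throughout Sections 4 and 5 we make the following assumption.

**(N)** The space $Y$ has finite dimension $m\ge2$. On the open cone of weights, the dual norm is $C^\infty$ and its square has positive definite Hessian.

The map $e$ then sends the unit weights diffeomorphically onto a connected open part $\Sigma$ of the unit sphere of $Y$. The hypersurface $\Sigma$ is smooth and has definite second fundamental form. The derivative of the norm at $e(\lambda)\in\Sigma$ is $\lambda$. Assumption (N) holds for Euclidean norms, and for $\ell_r^m$ with the usual order when $1<r<\infty$.

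Fix a unit weight $\lambda_0$, and write $e_0=e(\lambda_0)$ and $\pi_0=\pi_{\lambda_0}$. Choose linearly independent weights $q_1,\dots,q_m$, with arithmetic mean $\lambda_0$ and with $q_l(e_0)=1$. Let $\mathcal N$ be the set of unit functionals in the cone they generate. It is a neighborhood of $\lambda_0$ among the unit weights. Let $|\cdot|$ be an auxiliary Euclidean norm on $Y^*$.

We take the $q_l$ so close to $\lambda_0$ that, for $\lambda,\lambda'\in\mathcal N$,
$$\lambda(e(\lambda'))\ge\tfrac12,\qquad c|\lambda-\lambda'|^2\le1-\lambda(e(\lambda'))\le C|\lambda-\lambda'|^2. \tag{4.1}$$
The second estimate is Taylor's formula for the square of the dual norm. Note that $1\le\|q_l\|\le2$. Define
$$a(\lambda,\lambda')=\frac{e(\lambda')}{\lambda(e(\lambda'))}-e(\lambda)\in\operatorname{Ker}\lambda .$$
By (4.1) and the smoothness of $e$, the vector $a=a(\lambda,\lambda')$ satisfies
$$\lambda'(a)\ge c|\lambda-\lambda'|^2,\qquad c|\lambda-\lambda'|\le\|a\|\le C|\lambda-\lambda'|. \tag{4.2}$$

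**Definition 4.1.** Let $\lambda_0,\lambda_1,\dots$ be a sequence in $\mathcal N$ converging to $\lambda_0$, with distinct consecutive terms. Let $\sigma_1,\sigma_2,\dots$ be $C^2$ functions on $[0,1]$, and put
$$d_i(s)=\sum_{j=1}^i\sigma_j(s)\,a(\lambda_{j-1},\lambda_j),\qquad l_i=\big(|\lambda_{i-1}-\lambda_0|+|\lambda_i-\lambda_0|\big)\,|\lambda_i-\lambda_{i-1}| .$$
These data form an *itinerary* if the following conditions hold.

4.1.1. $\sum\|\sigma_i\|_\infty<\infty$ and $\sum l_i<\infty$.

4.1.2. There is $\Theta\in L^1[0,1]$ with $|\lambda_i(d_i'')|\le\Theta$ almost everywhere, for all $i$.

The continuous function $d=\lim d_i$ is the *displacement* of the itinerary.

**Proposition 4.2.** Given an itinerary, there are a regular program with $n=2$, with $\Omega$ closed and $f,g$ linear, and an admissible set $B$, having the following property. For every dual selection $F$ on $B$ and every $s_0\in(0,1)$, there are $R>0$, $y_0\in Y$ and nonempty open intervals $I\subset(0,\infty)$ and $J\ni s_0$ such that
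$$\pi_0F(-t,-ts)=t\big(y_0+R\,\pi_0d(s)\big)\qquad(t\in I,\ s\in J). \tag{4.3}$$

**Proof.** We build a polygonal path depending on $s$, and moving half-spaces which force a solution to follow it. We then repeat the construction on increasing scales, so that every solution is eventually caught.

*Step 1. Velocities.* Write $e_i=e(\lambda_i)$. For vectors of a Euclidean space,
$$\tfrac12|x-x'|^2\le\big||x|x-|x'|x'\big|\le(|x|+|x'|)|x-x'| .$$
Applying this to the vectors $\lambda_k-\lambda_0$ gives $|\lambda_i-\lambda_j|^2\le2\sum_{i<k\le j}l_k$. By (4.1) there is therefore $A>0$ with
$$\lambda_i(e_j)\ge\exp\Big(-A\sum_{i<k\le j}l_k\Big)\qquad(i<j).$$
Define speeds by
$$v_0=2,\qquad v_{2i-1}=\frac{v_{2i-2}}{\lambda_{i-1}(e_i)},\qquad v_{2i}=v_{2i-1}\exp\big(A(l_i+l_{i+1})\big).$$
They increase strictly to a finite limit $v_\infty$.

For $\alpha\ge0$ and $i=\lceil\alpha/2\rceil$ put $E_\alpha=v_\alpha e_i$ and $p_\alpha=\lambda_i/v_\alpha$. Put also $E_\infty=v_\infty e_0$ and $p_\infty=\lambda_0/v_\infty$. Then $E_\alpha=e(p_\alpha)$ and
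$$p_\alpha(E_\beta)\ge1,\qquad p_\beta(E_\alpha)\le v_\alpha/v_\beta,\qquad q_l(E_\alpha)\ge1\qquad(\alpha\le\beta\le\infty). \tag{4.4}$$
The second inequality is clear, and the third follows from (4.1). For the first it suffices to treat $\alpha=2i$ and $\beta=2j-1$ with $i<j$. It is an equality if $j=i+1$. Otherwise it follows from $v_{2j-1}/v_{2i}\ge\exp(A\sum_{i<k\le j}l_k)$. We also have
$$E_{2i-1}-E_{2i-2}=v_{2i-2}\,a(\lambda_{i-1},\lambda_i). \tag{4.5}$$

Let $y^1,\dots,y^m$ be the basis dual to $q_1,\dots,q_m$. Since $\lambda_0(y^l)=1/m$, for small $\eta>0$ there is $\kappa>0$ such that the vectors $E^l=e_0-\eta y^l$ satisfy
$$\|E^l\|\le1-\kappa,\qquad q_j(E^l)=1\ \ (j\ne l),\qquad\lambda(E^l)\ge\tfrac14\ \ (\lambda\in\mathcal N). \tag{4.6}$$

*Step 2. The path.* Define times by
$$\tau_0=4/\kappa,\qquad\tau_{2i}=\tau_{2i-2}+2\big(\|\sigma_i\|_\infty+2^{-i}\big),\qquad\tau_{2i-1}(s)=\frac{\tau_{2i-2}+\tau_{2i}}2-\frac{\sigma_i(s)}{v_{2i-2}} .$$
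They increase strictly to a finite limit $\tau_\infty$. Put $\bar\tau=\tau_\infty+1$.

Let $y(\cdot,s)$ be the continuous path which equals $(\tau-3)e_0$ on $[0,\tau_0]$, has velocity $E_\alpha$ on the *leg* $[\tau_\alpha,\tau_{\alpha+1}]$, and has velocity $E_\infty$ on the last leg $[\tau_\infty,\bar\tau]$. By (4.5), on leg $\alpha$ we have
$$y(\tau,s)=y_\alpha+\tau E_\alpha+d_{\lceil\alpha/2\rceil}(s),$$
with $y_\alpha$ independent of $s$. On the last leg, $y(\tau,s)=y_\infty+\tau E_\infty+d(s)$.

On leg $\alpha$ the quantity $\gamma_\alpha(s)=p_\alpha(y(\tau,s))-\tau$ does not depend on $\tau$. For finite $\alpha$ the functions $\gamma_\alpha$ are uniformly bounded and satisfy $|\gamma_\alpha''|\le\Theta$. Their first derivatives are therefore uniformly bounded too. Consider the inequalities
$$q_l(y)\ge\tau-3\quad(1\le l\le m),\qquad p_\alpha(y)\ge\tau+\gamma_\alpha(s)\quad(0\le\alpha<\infty). \tag{4.7}$$
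They imply the inequality with $\alpha=\infty$, by passage to the limit. The *slack* of an inequality is its left side minus its right side.

By (4.4), the slack of the inequality $\beta$ decreases along the path until it vanishes at $\tau_\beta$. This gives the following facts.

(a) At a point $y(\tau,s)$ of a finite leg $\alpha$, every inequality $\beta>\alpha$ has slack at least $(\tau_{\alpha+1}-\tau)(1-v_\alpha/v_{\alpha+1})$.

(b) If $0\le\tau<\tau_0$ and $y$ satisfies the first $m$ inequalities, all the others have slack at least $(\tau_0-\tau)/2$. Indeed, this holds at $(\tau-3)e_0$, and each $p_\alpha$ is a nonnegative combination of the $q_l$.

(c) If $\|y\|\le1$ and $\tau\le0$, all the slacks are at least $-\tau$. This follows from (b) and $\|q_l\|\le2$.

*Step 3. The program.* For $k\ge0$ put
$$\vartheta_k=1-2^{-k},\qquad\rho_k=2^{k+1}\bar\tau,\qquad R_0=1,\qquad V_k=\rho_kR_k,\qquad R_{k+1}=8v_\infty V_k .$$
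The inequalities of *stage* $k$ are obtained from (4.7) by substituting $y/R_k$ for $y$ and $\rho_k(\vartheta-\vartheta_k)$ for $\tau$, and then dividing by $\rho_k$. Thus $[0,\bar\tau]$ corresponds to $[\vartheta_k,\vartheta_{k+1}]$. Each inequality takes the form
$$P(y)\ge\vartheta+\gamma(s). \tag{4.8}$$
Here $P$ is a positive multiple of an element of $\mathcal N$, and $1/(v_\infty V_k)\le\|P\|\le2$. The functions $\gamma$ and $\gamma'$ are bounded uniformly over all stages, and $|\gamma''|\le\Theta$.

Let $K(\vartheta,s)$ be the set defined by the inequalities of all stages. It is nonempty for $\vartheta<1$. Indeed, by (c) every positive multiple of $e_0$ satisfies the stages with $\vartheta_k\ge\vartheta$, and large multiples satisfy the finitely many other stages.

Choose $\omega\in C^1[0,1]$, with $\omega'$ absolutely continuous and $\omega''=\Theta$. Each function $\zeta=\omega+\gamma$ is convex. After adding an affine function to $\omega$, we may assume that $\omega>1$, and that $\zeta'\ge0$ and $\zeta-s\zeta'\ge0$ for all the $\gamma$. Then
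$$h_\gamma(x)=\max_{0\le s\le1}\big[(\zeta(s)-s\zeta'(s))x_1+\zeta'(s)x_2\big]$$
is convex and nondecreasing on $\mathbf R^2$, and $h_\gamma(t,ts)=t\zeta(s)$ for $t\ge0$ and $0\le s\le1$. Define
$$\Omega=\{(x,y)\in\mathbf R^2\times Y:\ P(y)\ge h_\gamma(x)-1\ \text{ for all the pairs }(P,\gamma)\},$$
$$f(x,y)=y,\qquad g(x,y)=-x .$$

We have $U(b)=\{y:P(y)\ge h_\gamma(-b)-1\text{ for all }(P,\gamma)\}$. The program is regular, with $x_0=(0,0)$ and $\mathcal C=\{y:q_l(y)\ge0\text{ for all }l\}$. Furthermore
$$U(-t,-ts)/t=K(\vartheta,s),\qquad\text{where }\vartheta=\omega(s)-1/t .$$
The set
$$B=\{(-t,-ts):\ 0<s<1,\ \ t>1/(2\max\omega),\ \ t(\omega(s)-1)<1\}$$
is admissible. On each of its rays, $\vartheta$ covers $[0,1)$.

Let $F$ be a dual selection on $B$, and put $u_s(\vartheta)=F(-t,-ts)/t$. By Lemma 3.1, for almost every $s$ the curve $u=u_s$ is locally absolutely continuous and lies in $K(\vartheta,s)$. At almost every $\vartheta$ it satisfies $\dot u=\mu e(T)$, where $\mu\ge0$ and $T$ is a unit weight attaining its minimum over $K(\vartheta,s)$ at $u(\vartheta)$. Fix such an $s$.

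*Step 4. A bound for the speed.* At each of these times $\vartheta$ the following holds.

(S) Suppose that there are $E\in Y$ and $\eta>0$ such that every inequality (4.8) either has $P(E)\ge1$ or has slack at least $\eta$ at $u(\vartheta)$. Then $\|\dot u(\vartheta)\|\le\|E\|$.

Indeed, $u(\vartheta-h)+hE\in K(\vartheta,s)$ for small $h>0$. Applying $T$ and letting $h\to0$ gives $\|\dot u\|=\mu\le T(E)\le\|E\|$.

As long as $\|u\|\le R_{k+1}$ and $\vartheta<\vartheta_{k+1}$, all the inequalities of stages beyond $k$ have slack at least $\vartheta_{k+1}-\vartheta$, by (c). Thus (S) applies with $E=2v_\infty V_ke_0$, whose norm is $R_{k+1}/4$. It follows that
$$\|u(0)\|\le R_{k+1}/2\quad\Longrightarrow\quad\|u\|<R_{k+1}\ \text{ on }[0,\vartheta_{k+1}]. \tag{4.9}$$

*Step 5. The solution follows the path.* Suppose that $k\ge1$ and $\|u(0)\|\le R_k/2$. Put
$$\hat u(\tau)=u(\vartheta_k+\tau/\rho_k)/R_k .$$
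By (4.9), $\|\hat u(0)\|\le1$, and the later stages have uniformly positive slack at each $\tau<\bar\tau$. The functionals of the earlier stages have norm at least $8/V_k$, so they are at least 1 on the vectors $V_kE^l$ and $V_kE_\alpha$. Consequently, when we apply (S) to $\hat u$ with $E=E^l$ or $E=E_\alpha$, only the inequalities (4.7) need to be checked.

The function $\lambda_0(\hat u(\tau))-(\tau-3)$ is the mean of the first $m$ slacks, and it is at most 4 at $\tau=0$. Wherever it is positive in $(0,\tau_0)$, some $q_l$ has positive slack. By (b), (4.6) and (S), the speed of $\hat u$ is then at most $1-\kappa$, so the function decreases at rate at least $\kappa$. It must therefore vanish at $\tau_0=4/\kappa$. Hence $\hat u(\tau_0)=y(\tau_0,s)$.

Suppose now that $\hat u(\tau')=y(\tau',s)$, where $\tau'$ lies in leg $\alpha\le\infty$ and is not its right endpoint. By (a), (4.4) and (S), the speed of $\hat u$ is at most $\|E_\alpha\|$ on some interval to the right of $\tau'$. For $\tau$ in that interval, the quotient
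$$\frac{\hat u(\tau)-\hat u(\tau')}{\tau-\tau'}$$
has norm at most $\|E_\alpha\|$. The value of $p_\alpha$ on it is at least 1, since the inequality $\alpha$ has zero slack at $\tau'$. By strict convexity the quotient equals $E_\alpha$. This and continuity give $\hat u=y(\cdot,s)$ on all of $[\tau_0,\bar\tau]$.

Finally, $u_s(0)$ is bounded for $s$ near $s_0$, so one value of $k$ serves for almost all these $s$. By continuity of $F$, for all $s$ near $s_0$,
$$u_s(\vartheta_k+\tau/\rho_k)=R_k\big(y_\infty+\tau v_\infty e_0+d(s)\big)\qquad(\tau_\infty<\tau<\bar\tau).$$
Applying $\pi_0$ gives (4.3). ∎

## 5 Lower bounds

We first show that the regularity obtained in Theorem 3.2 is optimal.

**Theorem 5.1.** Under (N), and in particular for the Euclidean plane, there are a regular program with two constraints and an admissible set on which no dual selection is locally Hölder of an exponent greater than $1/2$, and none belongs to $W^{1,r}_{\rm loc}$ for any $r>2$.

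**Proof.** For all large $k$ choose $\lambda^k\in\mathcal N$ with $|\lambda^k-\lambda_0|=\theta_k:=2^{-k/2}$. Let $\phi$ be a smooth function supported in $[0,1]$ with $\phi(1/2)=1$.

Consider the sequence which goes from $\lambda_0$ to $\lambda^k$ and back, for each $k$ in turn. Take $\sigma=0$ on the return steps. On the step to $\lambda^k$ take
$$\sigma(s)=k^{-2}\phi\big(2^k(s-\tfrac12)-1\big),$$
and put $\delta_k(s)=\sigma(s)\,a(\lambda_0,\lambda^k)\in\operatorname{Ker}\lambda_0$.

Condition 4.1.1 is clear. The quantity $\lambda_i(d_i'')$ vanishes when $\lambda_i=\lambda_0$. When $\lambda_i=\lambda^k$, its absolute value is at most
$$C\theta_k\sum_{j\le k}\|\delta_j''(s)\|\le\Theta(s):=C\sum_j\theta_j\|\delta_j''(s)\| .$$
By (4.2), $\int\Theta\le C\sum\theta_j^2\,2^j j^{-2}<\infty$. So we have an itinerary, with displacement $d=\sum\delta_k$ in $\operatorname{Ker}\lambda_0$.

The supports of the $\delta_k$ do not overlap, and they accumulate at $1/2$. On the $k$-th one, $d$ changes by at least $ck^{-2}2^{-k/2}$ over a distance $2^{-k-1}$. Thus $d$ is not Hölder of any exponent greater than $1/2$ in any neighborhood of $1/2$. By the one dimensional Sobolev embedding, it is not in $W^{1,r}$ there for any $r>2$. Apply Proposition 4.2 with $s_0=1/2$. ∎

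Near $e_0$, write $\Sigma$ as a graph
$$\{x+\chi(x)e_0:\ x\in H\text{ small}\},\qquad H=\operatorname{Ker}\lambda_0 .$$
The form $h_x=-\chi''(x)$ is an inner product on $H$, whose norm we denote by $|\cdot|_x$. Put $Q=-\chi'''(0)$. We call $e_0$ *exceptional* if the cubic $Q(w,w,w)$ is not the product of $h_0(w,w)$ and a linear form.

The theorem of Maschke, Pick and Berwald (see [11]) states that a connected smooth hypersurface of dimension at least two, with definite second fundamental form and no exceptional points, is contained in a quadric.

**Lemma 5.2.** Let $m\ge3$ and let $e_0$ be exceptional. For every small $\varepsilon>0$ there are weights $\lambda_0,\lambda_1,\dots,\lambda_N=\lambda_0$ in $\mathcal N$, with distinct consecutive terms, and numbers $\beta_1,\dots,\beta_N$, such that the vectors $w_i=\sum_{j\le i}\beta_j\,a(\lambda_{j-1},\lambda_j)$ satisfy the following conditions, with constants independent of $\varepsilon$.

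5.2.1. $|\lambda_i-\lambda_0|\le C\varepsilon$, $\ \sum|\lambda_i-\lambda_{i-1}|\le C\varepsilon^{-1/2}$ and $\sum|\beta_i|\le C\varepsilon^{-8}$.

5.2.2. $\lambda_i(w_i)=0$ for $i\ge2$.

5.2.3. $\|w_N\|=1$ and $\|w_1\|\le C\exp(-c\,\varepsilon^{-1/2})$.

**Proof.** Let $\lambda_x$ be the unit weight with $e(\lambda_x)=x+\chi(x)e_0$. Its kernel is $\{w+(\chi'(x)w)e_0:w\in H\}$, which we identify with $H$ by means of $\pi_0$.

*Steps.* Suppose that the current weight is $\lambda=\lambda_x$ and the current vector is $w\in\operatorname{Ker}\lambda$. A *step* to $x'$ replaces the weight by $\lambda'=\lambda_{x'}$ and the vector by
$$w+\beta a,\qquad a=a(\lambda,\lambda'),\qquad\beta=-\lambda'(w)/\lambda'(a).$$
Since $\lambda'(w)=(\lambda'-\lambda)(w)$, (4.2) gives
$$|\beta|\le C\|w\|/|x-x'|_0. \tag{5.1}$$
Thus the step is a projection, of norm at most $C$, onto $\operatorname{Ker}\lambda\cap\operatorname{Ker}\lambda'$. In $H$ this subspace is the kernel of $\chi'(x')-\chi'(x)$. A step from $x'$ straight back to $x$ leaves the vector unchanged.

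If $x'=x+\theta\xi$ with $|\xi|_x=1$, then
$$\pi_0a=\theta\xi+O(\theta^2),\qquad\chi'(x')-\chi'(x)=-\theta h_x(\xi,\cdot)+O(\theta^2).$$
An excursion from $x$ to $x'$ and back therefore acts as the $h_x$-orthogonal projection along $\xi$, up to an operator of norm $O(\theta)$.

*Rotations.* Let $w,\nu\in H$ be nonzero. Join $w/|w|_x$ to $\nu/|\nu|_x$ by a shortest arc of a great circle of the $h_x$-unit sphere, and divide it into $k=\lceil\varepsilon^{-2}\rceil$ equal parts. Make $k$ excursions with $\theta=\varepsilon^4$, taking for $\xi$ the unit tangents at the successive right endpoints.

The exact orthogonal projections would take $w$ to the direction of $\nu$, and would multiply its length by $1-O(1/k)$. The accumulated error is $O(k\theta)|w|_x$. Hence the result is
$$|w|_x\big(\nu/|\nu|_x+O(\varepsilon^2)\big), \tag{5.2}$$
and all the intermediate vectors have length $O(|w|_x)$.

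*A triangle.* Let $t_1,t_2,t_3$ be $h_0$-unit vectors with sum zero. Let $\nu_j$ be a unit vector orthogonal to $t_j$ in the plane they span. The sum $Q(t_j,t_j,t_j)+Q(t_j,\nu_j,\nu_j)$ is the trace of $Q(t_j,\cdot,\cdot)$ on that plane, which is linear in $t_j$. Therefore
$$\varkappa:=\tfrac12\sum_jQ(t_j,\nu_j,\nu_j)=-\tfrac12\sum_jQ(t_j,t_j,t_j).$$

Suppose that this vanished for all such triples. Then the restriction of the cubic to each great circle would have no third harmonic. The function $Q(w,w,w)/h_0(w,w)$ would be linear on every plane through the origin, and hence linear. This is impossible, since $e_0$ is exceptional. Changing the signs of the $t_j$ if necessary, we fix a triple with $\varkappa>0$.

Put $x_1=0$ and $x_{j+1}=x_j+\varepsilon t_j$, so that $x_4=0$. There are vectors $\nu_j^\varepsilon=\nu_j+O(\varepsilon)$ in the kernel of $\chi'(x_{j+1})-\chi'(x_j)$. A *lap* consists, for $j=1,2,3$, of a rotation at $x_j$ towards $\nu_j^\varepsilon$, followed by the step to $x_{j+1}$.

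That step fixes $\nu_j^\varepsilon$ and has bounded norm. By (5.2), the $j$-th part of the lap multiplies the length of the vector, measured at its current base point, by
$$\frac{|\nu_j^\varepsilon|_{x_{j+1}}}{|\nu_j^\varepsilon|_{x_j}}+O(\varepsilon^2)=1+\frac\varepsilon2\,Q(t_j,\nu_j,\nu_j)+O(\varepsilon^2).$$
A complete lap therefore multiplies $|w|_0$ by $1+\varkappa\varepsilon+O(\varepsilon^2)$, which is at least $\exp(\varkappa\varepsilon/2)$. It has $O(\varepsilon^{-2})$ steps, of total length $O(\varepsilon)$.

*The sequence.* Let $\lambda_1=\lambda_x$ with $|x|_0=\varepsilon^4$, and let $\lambda_2=\lambda_0$, $\beta_1\ne0$ and $\beta_2=0$. Then $w_2=w_1$ is a nonzero vector of $\operatorname{Ker}\lambda_0$. Continue with $\lceil\varepsilon^{-3/2}\rceil$ laps, and scale all the $\beta_i$ so that $\|w_N\|=1$.

Conditions 5.2.2 and 5.2.3 follow, and $\|w_i\|\le C$ for all $i$. There are $O(\varepsilon^{-7/2})$ steps, each of length at least $c\varepsilon^4$. By (4.2) and (5.1), $|\beta_i|\le C\varepsilon^{-4}$. This gives 5.2.1. ∎

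**Theorem 5.3.** Assume (N), with $m\ge3$, and suppose that $\Sigma$ is not contained in a quadric. Then there are a regular program with two constraints, with $\Omega$ closed and $f,g$ linear, and an admissible set on which the program has no dual selection.

**Proof.** Choose $\lambda_0$ so that $e_0$ is exceptional. We select numbers $\varepsilon_k\le\varepsilon_{k-1}/4$ inductively, and put
$$\delta_k=\varepsilon_k^9,\qquad\omega_k=\exp(\varepsilon_k^{-1/4}).$$
Concatenate the sequences given by Lemma 5.2 for $\varepsilon_1,\varepsilon_2,\dots$. In the $k$-th block take $\sigma_i(s)=\delta_k\beta_i\sin(\omega_ks)$. After that block the accumulated displacement is
$$\Gamma_k(s)=\sum_{j\le k}\delta_j\sin(\omega_js)\,z_j,$$
where the $z_j$ are unit vectors of $\operatorname{Ker}\lambda_0$.

By 5.2.1, the $k$-th block contributes $O(\varepsilon_k)$ to $\sum\|\sigma_i\|_\infty$ and $O(\varepsilon_k^{1/2})$ to $\sum l_i$. Thus 4.1.1 holds.

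Within the block, $d_i=\Gamma_{k-1}+\delta_k\sin(\omega_ks)\,w_i$. Since $\lambda_0(\Gamma_{k-1})=0$, Lemma 5.2 gives
$$|\lambda_i(d_i'')|\le C\varepsilon_k\|\Gamma_{k-1}''\|_\infty+C\delta_k\omega_k^2\exp(-c\,\varepsilon_k^{-1/2}).$$
Choose $\varepsilon_k$ so small that the right side is at most 1 and that
$$7\|\Gamma_{k-1}'\|_\infty/\omega_k\le\delta_k/4 .$$
We obtain an itinerary with $\Theta=1$ and displacement $d=\lim\Gamma_k$ in $\operatorname{Ker}\lambda_0$.

For every $s\in(0,1)$ and all large $k$ there is $s'\in(0,1)$ with $|s'-s|\le7/\omega_k$ and $|\sin\omega_ks'-\sin\omega_ks|\ge1$. Then
$$\|d(s')-d(s)\|\ge\delta_k-\delta_k/4-2\sum_{j>k}\delta_j\ge\delta_k/2 .$$
Since $\delta_k\omega_k\to\infty$, the function $d$ is nowhere differentiable in $(0,1)$.

Take the program given by Proposition 4.2. By (4.3), a dual selection would be nowhere differentiable on a nonempty open subset of $B$. This contradicts 2.2.2. ∎

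**Corollary 5.4.** Let $Y=\mathbf R^m$, $m\ge3$, with the usual order. Suppose that its norm is strictly convex, differentiable outside the origin, invariant under changes of sign of the coordinates, and satisfies (N). Then every regular program has a dual selection on every admissible set if and only if
$$\|y\|^2=\sum a_iy_i^2\quad\text{for some }a_1,\dots,a_m>0 .$$
In particular, among the spaces $\ell_r^m$ with $1<r<\infty$, this happens only for $r=2$.

**Proof.** Sufficiency follows from Theorem 3.2. For necessity, Theorem 5.3 shows that a nonzero polynomial $q$ of degree at most 2 vanishes on $\Sigma$.

By symmetry, smoothness and strict convexity, the coordinates of a unit vector and of its normal have the same signs and the same zeros. Thus $\Sigma$ is the part of the unit sphere lying in the open positive orthant.

On $\overline\Sigma$, the gradient of $q$ is a multiple of the normal. Hence the affine function $\partial q/\partial y_i$ vanishes at the points of $\overline\Sigma$ with $y_i=0$. These points affinely span the hyperplane $y_i=0$, because $m\ge3$ and the norm is strictly convex. So $\partial q/\partial y_i$ is a multiple of $y_i$ for every $i$, and $q=\sum a_iy_i^2-a_0$.

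Evaluating on the coordinate axes shows that $a_0\ne0$ and $a_i/a_0>0$. The assertion follows by symmetry. ∎

**Remark.** The programs above do have locally Lipschitz selections of efficient values, namely $F(b)=\Phi(0,b)y_+$. The obstruction lies in requiring the differential to be associated for the dual determined by the norm. If one instead uses the same line $\mathbf Ry_+$ as the supplement for every weight, this $F$ satisfies the corresponding version of (3.1) almost everywhere, for the trivial reason that it takes its values in that line.

## 6 Conclusions

When the weight varies and the supplement is determined by the norm, the homogeneity criterion of [3] becomes the differential equation (3.1). For regular programs with values in a Hilbert space, the equation can always be solved on admissible sets, and the sensitivity is then an associated dual solution almost everywhere (Theorem 3.2). The sensitivity is locally square integrable, and no higher power can be guaranteed (Theorem 5.1).

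With three or more objectives this extension of the scalar theorem depends on the geometry of the objective space. For the lattice norms of Corollary 5.4 it holds only in the weighted Euclidean case. In all the other cases a single program with two constraints rules out every dual selection.

We have not decided existence for non-Euclidean norms with two objectives, for non-Euclidean norms whose surface $\Sigma$ lies in a quadric, or for sets of right side vectors whose closure contains the origin.
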